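# INFERENCE FROM ONE PARTICLE OF A FINITE SELF-STABILIZING SYSTEM OF UNKNOWN SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ diffusing particles in $\mathbb R^d$ with a uniformly convex mean-field interaction and no confining potential. The system is in equilibrium around its centre of mass, and one particle is continuously observed on $[0,T]$. Such data are usually modelled by a stationary McKean-Vlasov process. We prove that the total variation distance between the law of the observation and this model is of exact order $\min(1,T^2/N)$, so that the model fails at $T\asymp\sqrt N$. Beyond this horizon, the hidden particles can be counted. We find the order of the Hellinger distance between the laws associated with any two sizes, and we build an estimator of $N$, free of the interaction, with the optimal relative error $N^{1/4}/\sqrt T$. Exact recovery of $N$ is possible if and only if $T\gg N^{5/2}$. For polynomial interactions, the experiment is nevertheless locally asymptotically normal with the McKean-Vlasov Fisher information, however $N$ and $T$ tend to infinity. We give an estimator which does not require $N$ and is efficient as soon as $N\ge\log^4T$. January 2027

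**Keywords and phrases:** Interacting particle system, Tagged particle, McKean-Vlasov equation, Propagation of chaos, Minimax rate, Local asymptotic normality, Long time asymptotics.

**AMS Classification.** 60J60, 60K35, 62B15, 62F12, 62M05

**Contents.** 1. Introduction. 2. Probability preliminaries. 3. Inference on the number of particles. 4. Parametric inference with an unknown number of particles. 5. Concluding remarks. 6. Proofs. 7. Appendix. References.

## 1. Introduction

Swarms, granular media and opinions are often described by particles which attract each other and feel no external force:
$$d\xi^i_t=-\frac1N\sum_{j=0}^{N-1}\Phi(\xi^i_t-\xi^j_t)\,dt+dB^i_t,\qquad i=0,\dots,N-1.\tag{1}$$
Here $\Phi$ is odd and the $B^i$ are independent Brownian motions in $\mathbb R^d$. On a fixed time interval, each particle converges as $N\to\infty$ to the self-stabilizing McKean-Vlasov process
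$$dX_t=-\Phi\star\mathcal L(X_t)(X_t)\,dt+dB_t\tag{2}$$
(see Benachour *et al.* (1998), Malrieu (2003), Cattiaux *et al.* (2008)).

When all particles are observed, likelihood inference is well understood (Kasonga (1990), Della Maestra and Hoffmann (2023)). Often, however, only one individual can be followed. Genon-Catalot and Larédo (2022) showed that a polynomial $\Phi$ can be estimated at rate $\sqrt T$ from one stationary path of (2). They also computed the Fisher information of that model.

Their asymptotics let $N\to\infty$ first, whereas a real particle belongs to a finite system whose size is usually unknown. For one particle of a finite confined system, Pavliotis and Zanoni (2022) prove asymptotic normality when the number of observations is $o(\sqrt N)$. Pavliotis and Zanoni (2024) obtain errors of order $T^{-1/2}+N^{-1/2}$ assuming uniform in time propagation of chaos. Sharrock *et al.* (2026) study recursive estimators in iterated limits.

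Uniform propagation of chaos is false for (1): the expectation of (2) is constant, while the centre of mass of (1) is a Brownian motion with variance $t/N$. Such a collective motion becomes macroscopic at times of order $N$ (see Bertini *et al.* (2014) for rotators). On path space, the sharp rate $1/N$ of Lacker (2023) and Arnese and Lacker (2026) comes with constants growing exponentially in $T$. The uniform bounds of Lacker and Le Flem (2023) concern time marginals and do not apply to (1).

Our aim is to determine what the path of one particle of (1) reveals when $N$ and $T$ are both large. Let $P_N^T$ be its law on $[0,T]$, and $P_\infty^T$ that of the stationary solution of (2). There are three results.

- The distance $d_{TV}(P_N^T,P_\infty^T)$ is of order $\min(1,T^2/N)$. Thus (2) describes the data if and only if $T=o(\sqrt N)$ (Theorem 1).
- For $T\ge\sqrt N$ and $N<N'\le\infty$, the Hellinger distance between $P^T_N$ and $P^T_{N'}$ is of order $\min\{1,(1-N/N')T^{1/2}N^{-1/4}\}$ (Theorem 2). The optimal relative error for $N$ is $N^{1/4}T^{-1/2}$, whether $\Phi$ is known or not, and the threshold for exact recovery is $N^{5/2}$ (Theorem 3).
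- For polynomial $\Phi$, the information bound of the McKean-Vlasov model holds in every regime, including those where $P_N^T$ and $P_\infty^T$ are asymptotically singular (Theorem 4). It is attained without knowing $N$ as soon as $N\ge\log^4T$ (Theorem 5).

The idea of reading the size of a group from a diffusion coefficient proportional to $1/N$ appears in De Lellis and Porfiri (2022), for the Vicsek model. The exponent $1/4$ is the one found by Gloter and Jacod (2001) for a diffusion observed with independent errors, and our counting statistic is a form of pre-averaging (Jacod *et al.* (2009)).

The main difficulty is the lower bound, because the observation is neither Markov nor Gaussian. We prove that adding one particle changes its law by at most $CTN^{-5/2}$ in relative entropy, whereas a synchronous coupling gives no better than $TN^{-2}$. To do so, we give variable masses to the hidden particles and use second differences in the masses, in the spirit of the jackknife (Efron and Stein (1981)). We then project the drift on a smaller filtration, as in Lacker (2023), and control the projection by a mutual information. No smallness of the interaction is needed.

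Section 2 gives the assumptions and a representation of the hidden particles. Section 3 deals with the number of particles, and Section 4 with the interaction, followed by examples. Remarks are in Section 5 and proofs in Section 6. The Appendix lists the classical facts that we use.

## 2. Probability preliminaries

### 2.1. Assumptions

The following are in force throughout.

- [H1] $\Phi=\nabla W$, where $W$ is even and $\nabla^2W\ge\lambda\,\mathrm{Id}$ for some $\lambda>0$.
- [H2] $\Phi$ is $C^{d+2}$. It is bounded by $K(1+|x|)^\ell$, and so are its derivatives up to order $d+2$.
- [H3] $\xi_0$ is independent of the Brownian motions. Its law $\nu_N$ has density proportional to $\exp\{-N^{-1}\sum_{i,j}W(y^i-y^j)\}$ on the subspace $\{\sum_iy^i=0\}$.

We observe $X=\xi^0$ on $[0,T]$. A known diffusion coefficient is reduced to 1 by a time change. Our estimators are translation invariant, so the initial position of the centre of mass need not be known.

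Unless another dependence is apparent, constants depend only on $(d,\lambda,K,\ell)$ and on the order of the moment considered. For random variables, $O(a)$ means that the $L^q$ norm is at most $C_qa$ for every $q<\infty$, uniformly in time and in particle indices. We write $\mu(\varphi)=\int\varphi\,d\mu$ and denote relative entropy by $H$. We set $d_{TV}(\mu,\mu')=\sup_A|\mu(A)-\mu'(A)|$ and $d_H^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$.

### 2.2. Stationary regime

Set $Z=N^{-1}\sum_i\xi^i$, $\mathbf Y=(\xi^i-Z)_i$ and $Y=X-Z$. Let $\rho_N$ be the density of $Y_0$.

Equation (2) has a unique centered invariant density $u$. It is even, proportional to $\exp(-2W\star u)$, and $\rho_N\to u$ weakly (Malrieu (2003), Cattiaux *et al.* (2008)). For $N=\infty$, we let $X=Y=\mathbf Y$ be the solution of (2) started from $u$, with $Z=0$ and $\rho_\infty=u$.

**Proposition 1.** *The following hold uniformly in $2\le N\le\infty$.*

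*(i) $Z$ is a Brownian motion with covariance $\mathrm{Id}/N$, independent of the stationary diffusion $\mathbf Y$.*

*(ii) $\rho_N$ is even, $Y_t=O(1)$, and $H(\mu|\rho_N)\le(4\lambda)^{-1}\int|\nabla\log(\mu/\rho_N)|^2d\mu$.*

*(iii) Let $F$ depend on $\mathbf Y$ and on the increments of $Z$ before time $t$, and $F'$ on the same variables after time $t+s$. Then $|\mathrm{Cov}(F,F')|\le e^{-\lambda s}\|F\|_2\|F'\|_2$.*

*(iv) For $L\ge1$ and bounded $\kappa$, $\int_0^1\kappa(s)Y_{t+Ls}\,ds=O(\|\kappa\|_\infty L^{-1/2})$.*

### 2.3. The hidden particles

To compare different sizes, we embed the hidden particles in a family with continuous parameters. Let $(B^j)_{j\ge1}$ be independent two-sided Brownian motions for a filtration $(\mathcal F_t)_{t\in\mathbb R}$. An *input* is a continuous adapted process $r$ with $r_t=O(1)$. It stands for the position of the observed particle relative to the centre of the others.

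Let $w=(\varepsilon,p)$, where $\varepsilon\in[0,1]$ and $p$ is a probability vector on a finite set of indices. Parameters are measured in the norm $|w|=|\varepsilon|+\sum_k|p_k|$. Consider
$$dV^j_t=-\Big\{F_t(U^j_t)-\sum_kp_kF_t(U^k_t)+\lambda\bar V_t\Big\}dt+dB^j_t,\tag{3}$$
$$\bar V=\sum_kp_kV^k,\qquad U^j=V^j-\bar V,\qquad F_t(x)=(1-\varepsilon)\sum_kp_k\Phi(x-U^k_t)+\varepsilon\Phi(x-r_t).$$
Let $\varphi$ be a $C^2$ map from $\mathbb R^d$ to a separable Hilbert space, of polynomial growth together with its two derivatives. Put $\Gamma^w_t[r]=\sum_jp_j\varphi(U^j_t)$. This quantity does not involve $B^k$ if $p_k=0$, and does not involve $r$ if $\varepsilon=0$.

**Lemma 1.** *The solution of (3) started from $0$ at time $t_0$ converges in every $L^q$, as $t_0\to-\infty$, to a solution on $\mathbb R$, which is used from now on. With constants independent of the number of indices, $U^j_t=O(1)$ and:*

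*(a) if $\sum_ic_i=0$, then $\sum_ic_i\Gamma_t^{w_i}[r]=O\big(|\sum_ic_iw_i|+\sum_i|c_i|\,|w_i-w_1|^2\big)$;*

*(b) $\Gamma_t^{w+a+a'}[r]-\Gamma_t^{w+a}[r]-\Gamma_t^{w+a'}[r]+\Gamma_t^w[r]=O(|a||a'|)$ whenever the four parameters are admissible;*

*(c) if two inputs satisfy $r_t-r'_t=O(\eta)$, then $U^j_t[r]-U^j_t[r']=O(\eta)$;*

*(d) starting at time $t-L$ instead of $-\infty$ changes $\Gamma^w_t[r]$ by $O(e^{-\lambda L/2})$.*

*Suppose that $\Phi$ and $\varphi$ are affine in a parameter $\theta$, which ranges over a ball where [H1]-[H2] hold uniformly. Then the same is true with $w=(\theta,\varepsilon,p)$.*

Let $\mathbb H$ be the Hilbert space of vector fields with norm
$$\|f\|_{\mathbb H}^2=\sum_{|\alpha|\le d}\int|\partial^\alpha f(x)|^2(1+|x|)^{-2\ell-d-1}dx.$$
Sobolev's inequality on unit balls gives
$$|f(x)|\le C(1+|x|)^{\ell+d}\|f\|_{\mathbb H}.\tag{4}$$
By [H2], the map $\varphi(y)=\Phi(\cdot-y)\in\mathbb H$ is admissible. Unless stated otherwise, $\Gamma$ refers to this choice, so that it is the force field of the hidden particles. Let $\pi_n$ be uniform on $\{1,\dots,n\}$, and set
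$$n=N-1,\qquad\varepsilon=1/N,\qquad\Gamma^N=\Gamma^{(\varepsilon,\pi_n)},\qquad G^N_t[r]=\Gamma^N_t[r](r_t)=\frac1n\sum_{j=1}^n\Phi(r_t-U^j_t).$$

**Lemma 2.** *(i) For every admissible $\varphi$ and $2\le N<N'\le\infty$, $\|\rho_N(\varphi)-\rho_{N'}(\varphi)\|\le C(1/N-1/N')$.*

*For $N\ge3$, there are centered $\mathbb H$-valued variables $\gamma_t$ and $\zeta_t$, depending only on $(B^j)_{j\ge1}$, such that for every input $r$:*

*(ii) $\Gamma^N_t[r]=\Phi\star u+\gamma_t+O(N^{-1})$, with $\gamma_t=O(1)$ and $\|\gamma_t\|_2\le CN^{-1/2}$;*

*(iii) $\Gamma^{N+1}_t[r]-\Gamma^N_t[r]=\zeta_t+O(N^{-2})$, with $\zeta_t=O(N^{-1})$ and $\|\zeta_t-\mathbb E[\zeta_t|B^N]\|_2\le CN^{-3/2}$.*

Now let $X_0\sim\rho_N$, and let $B^0,\beta$ be Brownian motions on $[0,\infty)$. These are independent of each other and of $(B^j)_{j\ge1}$, and $X_0$ is measurable for every $\mathcal F_t$. For $t\ge0$, consider
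$$dX_t=-(1-\varepsilon)G^N_t[R]\,dt+dB^0_t,\qquad dD_t=\varepsilon G^N_t[R]\,dt+n^{-1/2}d\beta_t,\qquad D_0=-X_0/n,\tag{5}$$
where $R_t=X_t-D_t$ for $t\ge0$ and $R_t=R_0$ for $t\le0$. Together with (3), this equation has additive noise and locally Lipschitz drift. Hence its solution is a fixed measurable function of $X_0$ and the driving paths.

**Lemma 3.** *Let $N\ge3$. The process $(X,D+U^1,\dots,D+U^n)$ has the law of (1), and $Y=(1-\varepsilon)R$ satisfies*
$$dY_t=-(1-\varepsilon)G_t^N[R]\,dt+d\mathcal B_t,\qquad\mathcal B=(1-\varepsilon)B^0-\varepsilon\sqrt n\,\beta.\tag{6}$$
*The Brownian motion $\mathcal B$ has covariance $(1-\varepsilon)\mathrm{Id}$. Moreover,*
$$\nabla\log\rho_N(X_0)=-2\,\mathbb E[G^N_0[R]\,|X_0],\qquad H(\rho_{N+1}|\rho_N)\le CN^{-4},\qquad d_{TV}(\rho_N,u)\le C/N.\tag{7}$$

## 3. Inference on the number of particles

### 3.1. Range of validity of the McKean-Vlasov model

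**Theorem 1.** *For $N\ge3$ and $T\ge1$, $d_{TV}(P^T_N,P^T_\infty)\le CT^2/N$. There are constants $N_0,T_0,c>0$ such that, for $N\ge N_0$ and $T\ge T_0$,*
$$d_{TV}(P^T_N,P^T_\infty)\ge c\min(1,T^2/N).$$

When $T=o(\sqrt N)$, every limit in distribution proved for a statistic of (2) therefore holds for a particle of (1). At $T\asymp\sqrt N$, the centre of mass has moved by only $N^{-1/4}$, but this is also the precision with which the path locates it.

### 3.2. Distance between two sizes

The central estimate of the paper is the following.

**Proposition 2.** *For $N\ge3$ and $T\ge1$, $H(P^T_{N+1}|P^T_N)\le CTN^{-5/2}$.*

It is sharp, and it remains sharp when summed over any range of sizes.

**Theorem 2.** *Let $N_0\le N<N'\le\infty$, $T\ge\sqrt N$ and $s=(1-N/N')\,T^{1/2}N^{-1/4}$. Then*
$$c\min(1,s)\le d_H(P^T_N,P^T_{N'})\le C\min(1,s),\qquad d_{TV}(P^T_N,P^T_{N'})\ge1-Cs^{-2}.$$

In particular, $P_N^T$ and $P_\infty^T$ are asymptotically singular when $T/\sqrt N\to\infty$.

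### 3.3. An explicit optimal estimator

For $1\le L\le T/7$, set $A_i=L^{-1}\int_{iL}^{(i+1)L}X_t\,dt$, $M=\lfloor T/(7L)\rfloor$ and
$$Q_L=\frac1{2dLM}\sum_{i=0}^{M-1}(A_{7i+6}-A_{7i})\cdot(A_{7i+4}-A_{7i+2}).\tag{8}$$
The four windows in each product are separated. This is why the unknown interaction leaves only an exponentially small bias.

**Proposition 3.** *For $2\le N\le\infty$,*
$$\Big|\mathbb EQ_L-\frac1N\Big|\le Ce^{-\lambda L},\qquad\|Q_L\|_2\le C\Big(\frac1N+\frac1{L^2}\Big),\qquad\mathrm{Var}\,Q_L\le\frac{CL}T\Big(\frac1N+\frac1{L^2}\Big)^2.$$

Let $\widehat L$ be the smallest power of 2 in $[\log^2T,T/7]$ such that $L^2Q_L\ge1$. Let $\widehat N$ be an element of $\{2,3,\dots\}$ nearest to $1/Q_{\widehat L}$. If there is no such power of 2, set $\widehat N=\infty$.

**Theorem 3.** *(i) Let $T\to\infty$ and $T/\sqrt N\to\infty$, where $N$ may stay bounded. Uniformly over the interactions satisfying [H1]-[H2] with given constants,*
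$$\widehat N/N-1=O_P(N^{1/4}T^{-1/2}).$$
*In particular, $\mathbb P(\widehat N=N)\to1$ if $T/N^{5/2}\to\infty$.*

*(ii) Fix $\Phi$, $N\ge3$ and $T\ge1$. Every estimator $\widetilde N$, possibly depending on $\Phi$, satisfies*
$$\max_{M\in\{N,N+k\}}P^T_M\big(|\widetilde N-M|\ge k/2\big)\ge\tfrac14\quad\text{for all integers }1\le k\le cN^{5/4}T^{-1/2},$$
$$P^T_N(\widetilde N\ne N)+P^T_{N+1}(\widetilde N\ne N+1)\ge\tfrac12\exp(-CTN^{-5/2}).$$

*(iii) If $N$ and $T$ tend to infinity in any way, $1/\widehat N-1/N=o_P(T^{-1/2})$.*

Thus, in the minimax sense and for each interaction, relative consistency is possible if and only if $T\gg\sqrt N$, and exact recovery if and only if $T\gg N^{5/2}$.

## 4. Parametric inference with an unknown number of particles

In this section we add the following assumption.

- [H4] $W=W_\theta=\sum_{i=1}^m\theta_iW_i$, where the $W_i$ are even polynomials with linearly independent gradients $\Phi_i$. The parameter lies in a bounded open set $\Theta$ on which [H1] holds with a common $\lambda$.

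We write $P^T_{\theta,N}$, $\rho_{\theta,N}$ and $u_\theta$ accordingly, and we set $b_\theta=-\Phi_\theta\star u_\theta$. Let $\mathcal P$ be the space of even polynomials of degree at most $k_0=2\max_i\deg W_i-2$.

### 4.1. The exact likelihood

With $\dot b_i=\partial b_\theta/\partial\theta_i$, define
$$I(\theta)=\big(u_\theta(\dot b_i\cdot\dot b_j)\big)_{i,j},\qquad\psi_\theta=\big(-\tfrac12\operatorname{div}\dot b_i-b_\theta\cdot\dot b_i\big)_i\in\mathcal P^m.\tag{9}$$
For $d=1$, $I(\theta)$ is the matrix in Proposition 4 of Genon-Catalot and Larédo (2022).

**Proposition 4.** *For every polynomial $\varphi$, the maps $\theta\mapsto\rho_{\theta,N}(\varphi)$, $2\le N\le\infty$, have locally Lipschitz gradients, uniformly in $N$. They converge locally uniformly, with their gradients, as $N\to\infty$. The matrix $I(\theta)$ is invertible and equals the Jacobian of $\vartheta\mapsto u_\vartheta(\psi_\theta)$ at $\vartheta=\theta$.*

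**Theorem 4.** *Let $\theta\in\Theta$, and let $N$ and $T$ tend to infinity in any way. There are functions $\Delta_T$ of the observed path such that, under $P^T_{\theta,N}$, $\Delta_T\to_{\mathcal L}\mathcal N(0,I(\theta))$ and, for every $h\in\mathbb R^m$,*
$$\log\frac{dP^T_{\theta+h/\sqrt T,N}}{dP^T_{\theta,N}}=h\cdot\Delta_T-\frac12\,h\cdot I(\theta)h+o_P(1).$$

By the convolution theorem (van der Vaart (1998), Chapter 8), $I(\theta)^{-1}$ is the smallest asymptotic covariance of a regular estimator, even when $N$ is known.

### 4.2. An efficient estimator based on moments

The empirical moments of $X$ diverge as $T\to\infty$. Subtracting a local mean and taking powers creates a bias. We avoid it by centering each factor with a different local mean. For $1\le i\le k_0$, set $c_i=2i-\frac12$ and
$$\kappa_i(s)=\{1-12c_i(s-c_i)\}\mathbf 1_{[2i-1,2i]}(s),\qquad\bar X^i_t=\int\kappa_i(s)X_{t+Ls}\,ds.$$
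Note that $\int\kappa_i=1$ and $\int s\kappa_i(s)ds=0$.

If $\varphi\in\mathcal P$ is homogeneous of degree $k\ge2$, let $\varphi^\circ$ be the symmetric $k$-linear form such that $\varphi^\circ(x,\dots,x)=\varphi(x)$. Define
$$S_T(\varphi)=\frac1{T'}\int_0^{T'}\varphi^\circ(X_t-\bar X^1_t,\dots,X_t-\bar X^k_t)\,dt,\qquad T'=T-2k_0L.\tag{10}$$
We extend $S_T$ linearly, with $S_T(1)=1$ and $S_T=0$ on odd polynomials.

**Proposition 5.** *Let $L\to\infty$ with $L^2\le N$ and $L=o(T)$. For $\varphi\in\mathcal P$, $|\mathbb ES_T(\varphi)-\rho_N(\varphi)|\le Ce^{-\lambda L}$ and*
$$\sqrt T\,\{S_T(\varphi)-\mathbb ES_T(\varphi)\}=T^{-1/2}\int_0^T\{\varphi(Y_t)-\rho_N(\varphi)\}\,dt+o_P(1).$$

Take $L=\log^2T$. For a linear form $S$, write $\Phi_i\star S(x)=S(\Phi_i(x-\cdot))$, and let $\Xi(S)$ be the solution $\vartheta$ of
$$\sum_j\vartheta_j\,S\big((\Phi_i\star S)\cdot(\Phi_j\star S)\big)=\tfrac12S\big(\operatorname{div}(\Phi_i\star S)\big),\qquad i=1,\dots,m.\tag{11}$$
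These are stationarity equations of the kind used by Genon-Catalot and Larédo (2022, Section 3.3) and Pavliotis and Zanoni (2024). Set $\widetilde\theta=\Xi(S_T)$, and choose measurably
$$\widehat\theta\in\operatorname*{arg\,min}_{|\vartheta-\widetilde\theta|\le1/\log T}\big|S_T(\psi_{\widetilde\theta})-\rho_{\vartheta,\widehat N}(\psi_{\widetilde\theta})\big|.\tag{12}$$
This requires only moments of log-concave laws, and no filtering of the hidden particles.

**Theorem 5.** *Let $\theta\in\Theta$, $T\to\infty$ and $N\ge\log^4T$. Then $\widehat\theta$ is well defined with probability tending to 1, and*
$$\sqrt T(\widehat\theta-\theta)=I(\theta)^{-1}\Delta_T+o_P(1)\to_{\mathcal L}\mathcal N(0,I(\theta)^{-1}).$$
*Hence $\widehat\theta$ is regular and efficient. If $T=o(N^2)$, the same holds with $u_\vartheta$ in place of $\rho_{\vartheta,\widehat N}$ in (12).*

### 4.3. Examples

**Example 1:** $d=1$, $\Phi(x)=fx$, $f>0$. Here $\rho_{f,N}=\mathcal N(0,(1-1/N)/(2f))$, $\psi_f(x)=\frac12-fx^2$ and $I(f)=1/(2f)$. With probability tending to 1,
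$$\widehat f=\frac{1-1/\widehat N}{2S_T(x^2)}.$$
Without the factor $1-1/\widehat N$, the rate $\sqrt T$ is lost when $T\gg N^2$.

For comparison, the estimator suggested by (2) is $\check f=-\int_0^T(X_t-\bar X)dX_t/\int_0^T(X_t-\bar X)^2dt$, where $\bar X$ is the time average. Itô's formula and Proposition 1 give
$$1/\check f=\big\{1/f+2\chi\,T/N+O_P(T^{-1/2}+N^{-1/2})\big\}\big\{1+O_P(T^{-1}+N^{-1})\big\},$$
where $\chi$ is distributed as $\int_0^1(B_t-\int_0^1B_sds)^2dt$. So $\check f$ loses the rate $\sqrt T$ when $T\gg N^{2/3}$, and tends to 0 when $T\gg N$.

**Example 2:** $d=1$, $\Phi(x)=\sum_{j=0}^{m-1}f_{2j+1}x^{2j+1}$. This is the model of Genon-Catalot and Larédo (2022). Assumption [H4] holds near every parameter with nonnegative coefficients and $f_1,f_{2m-1}>0$. Their Fisher bound is therefore attained by (12), from one particle of the finite system, using even moments up to order $4m-2$.

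## 5. Concluding remarks

One particle of (1) goes through three regimes. For $T\ll N^{1/2}$, it cannot be told from a McKean-Vlasov process. For $N^{1/2}\ll T\ll N^{5/2}$, it determines $N$ up to an error of order $N^{5/4}T^{-1/2}$. For $T\gg N^{5/2}$, it determines $N$ exactly. The information per unit time on a polynomial interaction is asymptotically the same in all three.

We have obtained the optimal rate for $N$, but not the optimal constant. Our proofs use uniform convexity and an initial equilibrium. It would be of interest to treat other models with a continuous symmetry, such as synchronized rotators, and discrete observations.

## 6. Proofs

Facts (A1)-(A5) are stated in the Appendix.

**Proof of Proposition 1.** As $\Phi$ is odd, $Z=N^{-1}\sum_iB^i$. Moreover, $d\mathbf Y=\frac12\nabla\log\nu_N(\mathbf Y)dt+d\Pi B$, where $\Pi$ is the projection on $\{\sum_iy^i=0\}$, and $\Pi B$ is independent of $Z$. This gives (i).

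On that subspace, $N^{-1}\sum_{i,j}|v^i-v^j|^2=2|v|^2$. So the Hessian of $-\log\nu_N$ is at least $2\lambda$, and the same is true of $-\log u$. The Bakry-Émery criterion (Bakry *et al.* (2014), Chapters 4-5) gives a logarithmic Sobolev inequality, Gaussian concentration and a spectral gap $\lambda$. The first two pass to the marginal and give (ii). The gap and the Markov property give (iii).

By convexity, the flow contracts at rate $\lambda$. Hence $\int_0^L\kappa(t/L)Y_tdt$ is Lipschitz in $\mathbf Y_0$ with constant $\|\kappa\|_\infty/\lambda$. It is Lipschitz in the Cameron-Martin directions of the noise with constant $\|\kappa\|_\infty\sqrt L/\lambda$. It is centered, so concentration gives (iv). □

**Proof of Lemma 1.** The drift of $V^j-V^k$ is $-\{F_t(U^j)-F_t(U^k)\}$, and $\nabla F_t\ge\lambda\,\mathrm{Id}$. Itô's formula for $|V^j-V^k|^q$ gives $V^j-V^k=O(1)$. Also $d\bar V=-\lambda\bar Vdt+\sum_kp_kdB^k$. So there is no explosion, and both $U^j=\sum_kp_k(V^j-V^k)$ and $V^j$ are $O(1)$.

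By oddness, $\sum_kp_kF_t(U^k)=\varepsilon\sum_kp_k\Phi(U^k-r)$. Put $E_{jk}=\nabla\Phi(U^j-U^k)$ and $E_j=\nabla\Phi(U^j-r)$. The Jacobian $A$ of the drift with respect to $V$ is
$$(Av)^j=-\Sigma_jv^j+\sum_kp_kM_{jk}v^k,$$
$$\Sigma_j=(1-\varepsilon)\sum_kp_kE_{jk}+\varepsilon E_j\ge\lambda\,\mathrm{Id},\qquad M_{jk}=(1-\varepsilon)E_{jk}+\varepsilon\Big(E_j+E_k-\sum_ip_iE_i\Big)-\lambda\,\mathrm{Id}=O(1).$$
Write $|v|_p^2=\sum_jp_j|v^j|^2$ and $\bar v=\sum_jp_jv^j$. Since $E_{jk}=E_{kj}$,
$$-\sum_jp_jv^j\cdot(Av)^j=\frac{1-\varepsilon}2\sum_{j,k}p_jp_k(v^j-v^k)\cdot E_{jk}(v^j-v^k)+\varepsilon\sum_jp_j(v^j-\bar v)\cdot E_j(v^j-\bar v)+\lambda|\bar v|^2\ge\lambda|v|_p^2.$$
If $\dot v=Av+g$, it follows that
$$\tfrac d{dt}|v|_p\le-\lambda|v|_p+|g|_p,\qquad\tfrac d{dt}|v^j|\le-\lambda|v^j|+|g^j|+|M_{j\cdot}|_p|v|_p.$$
Integrate the first inequality and insert it in the second. The Minkowski and Hölder inequalities give, for $q\ge2$ and $t\ge s$,
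$$\max_j\|v^j_t\|_q\le Ce^{-\lambda(t-s)/2}\max_j\|v^j_s\|_{2q}+C\sup_{j,\tau}\|g^j_\tau\|_{2q}.\tag{13}$$

This also holds when $A$ is averaged along the segment between two solutions. Apply it to their difference. For two starting times, $g=0$, which gives the convergence and (d). For two inputs, $g^j=O(\eta)$, which gives (c).

For finite $t_0$, $V-B$ solves an ordinary differential equation which is $C^2$ in the state and in $w$. So $V$ is $C^2$ in $w$. The derivatives $\partial_aV$ and $\partial_a\partial_{a'}V$ start from 0 and solve $\dot v=Av+g$.

In both cases, $g^j$ consists of a bounded number of sums over particle indices, weighted by $p$, $a$ or $a'$. The summands are products of derivatives of $\Phi$ of order at most 2, of positions and, in the second case, of first derivatives of $V$. Each sum is linear in $a$, respectively bilinear in $(a,a')$. Since $|\cdot|$ is the $\ell^1$ norm, $g^j=O(|a|)$ in the first case, and (13) gives $\partial_aV^j=O(|a|)$. Then $g^j=O(|a||a'|)$ in the second case, and $\partial_a\partial_{a'}V^j=O(|a||a'|)$.

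By the chain rule, the same bounds hold for $\Gamma$. Taylor's formula gives (a) and (b), and we let $t_0\to-\infty$. Adding the coordinate $\theta$ changes nothing in this argument. □

**Proof of Lemma 2.** Let $\pi_n^k$ be uniform on $\{1,\dots,n\}\setminus\{k\}$, so that $|\pi_n-\pi_n^k|=2/n$.

(i) For $w=(0,\pi_N)$, $U$ is the centered $N$-particle system in equilibrium. Hence $\mathbb E\Gamma^{(0,\pi_N)}_t=\rho_N(\varphi)$. By symmetry, every $\Gamma^{(0,\pi_{N+1}^k)}_t$ has the same expectation. Now $\pi_{N+1}$ is the average over $k$ of the $\pi^k_{N+1}$. So the first term in Lemma 1(a) vanishes, and $\|\rho_{N+1}(\varphi)-\rho_N(\varphi)\|\le CN^{-2}$. Sum these bounds. For $N'=\infty$, use weak convergence and the moment bounds.

(ii) By Lemma 1(a), $\Gamma^N_t[r]=\Gamma_t^{(0,\pi_n)}+O(N^{-1})$. By (i), the expectation of $\Gamma_t^{(0,\pi_n)}$ is $\Phi\star u+O(N^{-1})$. Let $\gamma_t$ be its centered version. Removing index $k$ changes $\Gamma_t^{(0,\pi_n)}$ by $O(N^{-1})$, so (A2) gives $\|\gamma_t\|_2^2\le C/N$.

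(iii) Put $\zeta^0_t=\Gamma_t^{(0,\pi_N)}-\Gamma_t^{(0,\pi_n)}=O(N^{-1})$. Lemma 1(a) gives $\Gamma^{N+1}_t[r]-\Gamma^N_t[r]-\zeta_t^0=O(N^{-2})$, and (i) gives $\mathbb E\zeta^0_t=O(N^{-2})$. Take $\zeta_t=\zeta_t^0-\mathbb E\zeta_t^0$. For $k\le n$, a direct computation gives
$$|\pi_N-\pi_n-\pi_N^k+\pi_n^k|=4/(nN).$$
By Lemma 1(a), $\zeta^0_t$ is therefore within $O(N^{-2})$ of $\Gamma_t^{(0,\pi^k_N)}-\Gamma_t^{(0,\pi^k_n)}$, which does not involve $B^k$. Applying (A2) conditionally on $B^N$ gives $\|\zeta_t-\mathbb E[\zeta_t|B^N]\|_2^2\le CnN^{-4}$. □

**Proof of Lemma 3.** We have $\sum_kp_kF_t(U^k)=-\varepsilon G^N_t[R]$. So $D+U^j$ has drift $-F_t(U^j)$, which is the drift in (1), and $X$ also has the required drift. The noises $B^0$ and $B^j-n^{-1}\sum_{k=1}^nB^k+n^{-1/2}\beta$, $1\le j\le n$, are independent standard Brownian motions.

In the linear coordinates $(R_0,U)$, where $\sum_jU^j=0$, the density of $\nu_N$ is proportional to
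$$\exp\Big\{-\frac1N\sum_{j,k=1}^nW(U^j-U^k)-\frac2N\sum_{j=1}^nW(R_0-U^j)\Big\}.\tag{14}$$
For $t\le0$, $U$ is the ergodic gradient diffusion associated with (14), with $R_0$ frozen. So $U_0$ has the right conditional law given $X_0=(1-\varepsilon)R_0$. This proves the first claim, and (6) follows from (5).

Integrating (14) in $U$ and differentiating in $R_0$ gives the first formula in (7). Now let $X_0\sim\rho_{N+1}$, and consider the constant inputs $r'=(N+1)X_0/N$ and $r=NX_0/n$. They differ by $O(N^{-2})$. By Lemmas 1(c) and 2(iii),
$$G_0^{N+1}[r']-G^N_0[r]=\zeta_0(r')+O(N^{-2}),\qquad\mathbb E[\zeta_0(r')|X_0]=0.$$
Thus $\nabla\log(\rho_{N+1}/\rho_N)(X_0)=O(N^{-2})$, and Proposition 1(ii) gives the entropy bound. Summing the resulting Hellinger bounds gives the last inequality. □

**Proof of Theorem 1.** The distance is at most 1 and is nondecreasing in $T$. Taking $N_0\ge T_0^2$, we may assume $1\le T\le\sqrt N$.

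We start with a general inequality. Suppose that $d\mathbb P/d\mathbb Q=\Lambda=\exp(M-\frac12\langle M\rangle)$. The total variation distance between the two laws of $X$ is $\mathbb E_{\mathbb Q}(1-\mathbb E_{\mathbb Q}[\Lambda|X])_+$. Since $\Lambda\ge1+\log\Lambda$, it is at most
$$\mathbb E_{\mathbb Q}\big|\mathbb E_{\mathbb Q}[M|X]\big|+\tfrac12\mathbb E_{\mathbb Q}\langle M\rangle.\tag{15}$$

*Upper bound.* By (7), we may take $X_0\sim u$ in (5) at a cost $C/N$. Call the resulting law $\mathbb P$. Under $\mathbb Q$, let $X$ be the stationary solution of (2) driven by $B^0$, and let $D=-X_0/n+n^{-1/2}\beta$. The noises remain independent. Then $D_t=O(\sqrt{T/N})$ on $[0,T]$, and $R$, frozen after $T$, is an input. By (A5), (15) applies with
$$M=\int_0^T\delta_t\cdot dB^0_t+\varepsilon\sqrt n\int_0^TG^N_t[R]\cdot d\beta_t,\qquad\delta_t=\Phi\star u(X_t)-(1-\varepsilon)G_t^N[R].$$
By Lemma 2(ii) and (4),
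$$\delta_t=\Phi\star u(X_t)-\Phi\star u(X_t-D_t)-\gamma_t(R_t)+O(N^{-1}).$$
Under $\mathbb Q$, $\gamma_t$ is centered and independent of $(X,D)$, and $\mathbb E_{\mathbb Q}[D_t|X]=-X_0/n$. Taylor's formula at orders one and two gives
$$\|\delta_t\|_2\le C\sqrt{T/N},\qquad\|\mathbb E_{\mathbb Q}[\delta_t|X]\|_2\le CT/N.$$
As $\sigma(X)=\sigma(X_0,B^0)$ is independent of the other noises, $\mathbb E_{\mathbb Q}[M|X]=\int_0^T\mathbb E_{\mathbb Q}[\delta_t|X]\cdot dB^0_t$. So (15) is at most $C(T^{3/2}+T^2)/N$.

*Lower bound.* Let $X^\infty$ have law $P^T_\infty$. Apply the same argument to (6), with reference equation $dY=-(1-\varepsilon)\Phi\star u(Y)dt+d\mathcal B$. Its stationary solution is distributed as $X^\infty_{(1-\varepsilon)\cdot}$. The difference of the drifts is now $-(1-\varepsilon)\gamma_t(R_t)+O(N^{-1})$. Therefore
$$d_{TV}\big(\mathcal L(Y),\mathcal L(X^\infty_{(1-\varepsilon)\cdot})\big)\le CT/N.\tag{16}$$
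Fix a unit vector $e$, and set
$$\mathcal A(x)=c_0T^{-1/2}\,e\cdot\Big(\int_{T/2}^Tx_tdt-\int_0^{T/2}x_tdt\Big).$$
By Proposition 1(iv), we can choose $c_0>0$ such that $\mathbb E\cos\mathcal A(Y)\ge\frac12$. A change of variables gives $\mathcal A(X^\infty_{(1-\varepsilon)\cdot})-\mathcal A(X^\infty)=O(\sqrt T/N)$. The variable $\mathcal A(Z)$ is independent of $Y$ and centered Gaussian with variance $c_0^2T^2/(12N)$. With (16), we obtain
$$\mathbb E\cos\mathcal A(X^\infty)-\mathbb E\cos\mathcal A(Y+Z)\ge\tfrac12\big(1-e^{-c_0^2T^2/(24N)}\big)-CT/N.$$
This is at least $cT^2/N$ for $T_0\le T\le\sqrt N$, if $T_0$ is large enough. □

**Proof of Proposition 2.** Let $(X,D',R')$ solve (5) for $N+1$ particles. The hidden particles are driven by $B^1,\dots,B^N$. We keep the notation $n=N-1$, $\varepsilon=1/N$. Let $\mathcal G_t$ be generated by $X$, $D'$ and $B^1,\dots,B^n$ up to time $t$; the noise $B^N$ of the extra particle is left out. Put
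$$\Upsilon_t=G^{N+1}_t[R']-G^N_t[R']=O(N^{-1}).$$

*Step 1. A centre for the smaller system.* We need a process with quadratic variation $t/n$ in each coordinate which stays close to $D'$. Set $\alpha=\sqrt{N/n}-1\le C/N$ and $a=N^{-1/2}$. Define
$$dJ_t=-aJ_t\,dt+\alpha\,dD'_t,\qquad J_0=X_0/N-X_0/n,\qquad D=D'+J,\qquad R=X-D,$$
with $R_t=R_0$ for $t\le0$. The drift of $D'$ is $O(N^{-1})$ and its martingale part is $N^{-1/2}\beta$. Solving the linear equation gives
$$J_t=O\big(N^{-2}+\alpha(aN)^{-1}+\alpha(aN)^{-1/2}\big)=O(N^{-5/4}).$$
By Lemma 1(c), $G^N_t[R]-G^N_t[R']=O(N^{-5/4})$. Moreover, $D_0=-X_0/n$ and
$$dD_t=\Big\{\frac{1+\alpha}{N+1}G^{N+1}_t[R']-aJ_t\Big\}dt+n^{-1/2}d\beta_t.$$
Hence $(X,D)$ solves (5) for $N$ particles, provided that $B^0$ and $\beta$ are replaced by the $\mathcal G$-adapted processes
$$\widetilde B=X-X_0+(1-\varepsilon)\int_0^\cdot G_t^N[R]dt,\qquad\widetilde\beta=\sqrt n\Big(D-D_0-\varepsilon\int_0^\cdot G_t^N[R]dt\Big).$$
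Since $a\sqrt n\le1$ and $(1+\alpha)/(N+1)-\varepsilon=O(N^{-2})$,
$$d\widetilde B=dB^0+\{-(1-\varepsilon)\Upsilon_t+O(N^{-5/4})\}dt,\qquad d\widetilde\beta=d\beta+\{\varepsilon\sqrt n\,\Upsilon_t+O(N^{-5/4})\}dt.\tag{17}$$
Let $\eta=(X_0,(B^j_s)_{s\le0,\,1\le j\le n})$, and let $\widetilde{\mathbf B}=(\widetilde B,\widetilde\beta,B^1,\dots,B^n)$ on $[0,T]$. The solution map of (5) sends $(\eta,\widetilde{\mathbf B})$ to $X$, whose law is $P_{N+1}^T$. The same map produces $P_N^T$ when $X_0\sim\rho_N$ and the driving paths are independent Brownian motions. Entropy decreases under a measurable map. So (A4), (7) and (17) give
$$H(P^T_{N+1}|P^T_N)\le CN^{-4}+CTN^{-5/2}+C\int_0^T\mathbb E\big|\mathbb E[\Upsilon_t|\mathcal G_t]\big|^2dt.\tag{18}$$

*Step 2. The extra particle is almost invisible.* The relation $(1+\alpha)dJ=-aJdt+\alpha\,dD$ recovers $D'$ from $(X_0,D)$. Hence $\mathcal G_T=\sigma(\eta,\widetilde{\mathbf B})$. Apply (A4) again, this time in the full filtration, appending the past of $B^N$ to $\eta$ and its future to $\widetilde{\mathbf B}$. Take the true law of the initial variables as their reference law. Under the reference measure, $B^N$ is independent of $(\eta,\widetilde{\mathbf B})$. The drifts in (17) are $O(N^{-1})$, so (A3) bounds the mutual information:
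$$\mathcal I(B^N;\mathcal G_T)\le CTN^{-2}.\tag{19}$$

*Step 3. Localization in time.* Let $L=\sqrt N$ and $M=\lceil T/L\rceil$. Let $\omega_i$ denote the increments of $B^N$ on $[iL,(i+1)L]$, and set $\mathcal I_i=\mathcal I((\omega_{i-1},\omega_i);\mathcal G_T)$. Treating even and odd indices separately, (A3) and (19) give
$$\sum_{i=0}^{M-1}\mathcal I_i\le CTN^{-2}.$$
For $t\in[iL,(i+1)L)$, put $\bar\zeta_t=\mathbb E[\zeta_t|\omega_{i-1},\omega_i]$. It is centered and $O(N^{-1})$. By Lemma 1(d), $\mathbb E[\zeta_t|B^N]$ is within $O(e^{-\lambda L/2})$ of a function of $(\omega_{i-1},\omega_i)$. So Lemma 2(iii) gives
$$\|\zeta_t-\bar\zeta_t\|_2\le CN^{-3/2}.\tag{20}$$
Let $h_i$ be the Hellinger distance between the conditional law of $(\omega_{i-1},\omega_i)$ given $\mathcal G_T$ and its unconditional law. Then $h_i^2\le2$ and $\mathbb Eh_i^2\le\mathcal I_i$. By (A1),
$$\|\mathbb E[\bar\zeta_t|\mathcal G_T]\|_{\mathbb H}^2\le2h_i^2\big\{\mathbb E[\|\bar\zeta_t\|_{\mathbb H}^2|\mathcal G_T]+\mathbb E\|\bar\zeta_t\|_{\mathbb H}^2\big\}.$$
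By Hölder's inequality with exponents $4/3$ and $4$, the expectation of the right side is at most $CN^{-2}\mathcal I_i^{3/4}$. We have $M\min(L,T)\le2T$ and $T/M\le L$. By concavity,
$$\int_0^T\mathbb E\|\mathbb E[\bar\zeta_t|\mathcal G_T]\|_{\mathbb H}^2\,dt\le CTN^{-2}\Big(\frac1M\sum_i\mathcal I_i\Big)^{3/4}\le CTN^{-2}(LN^{-2})^{3/4}\le CTN^{-3}.$$

*Step 4. Conclusion.* Set $f_t=\mathbb E[\Gamma_t^{N+1}[R']-\Gamma_t^N[R']\,|\mathcal G_t]$. The last bound, (20), Lemma 2(iii) and Jensen's inequality give
$$\int_0^T\mathbb E\|f_t\|_{\mathbb H}^2\,dt\le CTN^{-3}.$$
Since $R'_t$ is $\mathcal G_t$-measurable, $\mathbb E[\Upsilon_t|\mathcal G_t]=f_t(R'_t)$. On the event $\{(1+|R'_t|)^{\ell+d}\le N^{1/4}\}$, (4) gives $|f_t(R'_t)|^2\le CN^{1/2}\|f_t\|_{\mathbb H}^2$. The complement has probability at most $CN^{-2}$, so it contributes at most $C\|\Upsilon_t\|_4^2N^{-1}\le CN^{-3}$. Thus the integral in (18) is at most $CTN^{-5/2}$. □

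**Proof of Proposition 3.** Write $X=Z+Y$ in (8). The cross terms are centered. The $Z$-part of $A_6-A_0$ is a Wiener integral against $dZ$ whose kernel equals 1 on $[L,6L]$. The kernel for $A_4-A_2$ is supported in $[2L,5L]$ and has integral $2L$. So the product of the $Z$-parts has expectation $2dL/N$. The $Y$-parts involve windows at distance at least $L$, and contribute at most $Ce^{-\lambda L}$ by Proposition 1(iii).

By Proposition 1(iv), each factor is $O(\sqrt{L/N}+L^{-1/2})$. Each product divided by $L$ is then $O(N^{-1}+L^{-2})$, which gives the second bound. Products whose indices differ by $j\ge1$ are separated by a time $7L(j-1)$. Summing the covariances with Proposition 1(iii) gives the third. □

**Proof of Theorem 2.** By Proposition 2 and the triangle inequality,
$$d_H(P^T_N,P^T_{N'})\le C\sqrt T\sum_{N\le k<N'}k^{-5/4}\le C\sqrt T\,(N^{-1/4}-N'^{-1/4})\le Cs.$$
For $N'=\infty$, we used that $P_k^T\to P_\infty^T$ in total variation, by Theorem 1.

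For the lower bounds, take $L=\sqrt N/7$. Let $\mu$ be the difference of the expectations of $Q_L$ under the two laws, and $v$ the sum of its variances. As $1/N-1/N'\ge1/(N^2+N)$, Proposition 3 gives $\mu\ge\frac12(1/N-1/N')$ for $N\ge N_0$. It also gives $v\le CN^{-3/2}/T$. So $\mu^2/v\ge cs^2$.

Apply (A1) to $Q_L$ minus the midpoint of its two expectations. This yields $d_H^2\ge\mu^2/(2v+\mu^2)$. Comparing $Q_L$ with that midpoint and using Chebyshev's inequality yields $d_{TV}\ge1-4v/\mu^2$. □

**Proof of Theorem 3.** Here $L$ ranges over the powers of 2 in $[\log^2T,T/7]$. If $L\le\sqrt N/2$ and $T$ is large, Proposition 3 gives $\mathbb E[L^2Q_L]\le\frac12$, and hence
$$\mathbb P(L^2Q_L\ge1)\le CL/T.\tag{21}$$

(i) Let $L_+$ be the smallest power of 2 which is at least $\max(2\sqrt N,\log^2T)$. Then $L_+=o(T)$. There are at most four values of $L$ in $(\sqrt N/2,L_+]$. For each of them $Ne^{-\lambda L}\le T^2e^{-\lambda\log^2T}$, so Proposition 3 gives
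$$NQ_L-1=O_P(\sqrt{L_+/T}).$$
In particular, $L_+^2Q_{L_+}\ge1$ with probability tending to 1. The sum of (21) over $L\le\sqrt N/2$ tends to 0. So $\widehat L$ is one of these values with probability tending to 1. Since $N$ is an integer,
$$|\widehat N-N|\le2|1/Q_{\widehat L}-N|=O_P(N\sqrt{L_+/T}).$$
If $N\ge\log^4T$, this is the claim. Otherwise the right side is $o_P(1)$, and $\widehat N=N$ with probability tending to 1.

(ii) Proposition 2 gives $d_{TV}(P_N^T,P_{N+k}^T)\le Ck\sqrt TN^{-5/4}\le\frac12$ if $c$ is small. The events $\{|\widetilde N-N|<k/2\}$ and $\{|\widetilde N-N-k|<k/2\}$ are disjoint, which gives the first bound. The second follows from Proposition 2 and (A1).

(iii) By passing to subsequences, we may assume that $T/\sqrt N$ tends to infinity or is bounded. The first case follows from (i). In the second, (21) shows that no $L\le\sqrt T$ is selected, with probability tending to 1. On this event, Proposition 3 gives
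$$1/\widehat N\le2\sum_{L>\sqrt T}|Q_L|=O_P(1/T).$$
Also $1/N\le C/T^2$. □

**Proof of Proposition 4.** For finite $N$, the map $\theta\mapsto\rho_{\theta,N}(\varphi)=\mathbb E\Gamma_t^{(\theta,0,\pi_N)}$ is smooth. By Lemma 1(a)-(b), its first two derivatives are locally bounded, uniformly in $N$. By Lemma 2(i), it converges to $u_\theta(\varphi)$. The Arzelà-Ascoli theorem gives the first assertions. In particular, the coefficients of $b_\theta$ are $C^1$.

Since $\nabla\log u_\vartheta=2b_\vartheta$, integration by parts gives
$$u_\vartheta\big(\tfrac12\operatorname{div}g+b_\vartheta\cdot g\big)=0\tag{22}$$
for every polynomial field $g$. Take $g=\dot b_i$, computed at $\theta$, and differentiate at $\vartheta=\theta$. This identifies the Jacobian as $I(\theta)$.

Taking $g=\Phi_i\star u_\theta$ in (22) shows that $\theta$ solves (11) for $S=u_\theta$. Convolution with $u_\theta$ preserves the terms of highest degree, so the fields $\Phi_i\star u_\theta$ are linearly independent. The matrix in (11) is thus invertible. Hence $\Xi$ is smooth near $u_\theta$, viewed as a linear form on $\mathcal P$, and $\Xi(u_\theta)=\theta$.

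Suppose that $I(\theta)h=0$, so that $\partial_hb_\theta=0$. Write $u_\theta\propto e^{2\mathcal V_\theta}$ with $\nabla\mathcal V_\theta=b_\theta$ and $\mathcal V_\theta(0)=0$. Then $\mathcal V_\theta\le-\lambda|x|^2/2$ and $\partial_h\mathcal V_\theta=0$. Differentiating under the integral gives $\partial_hu_\theta(\varphi)=0$ on $\mathcal P$. Differentiating $\Xi(u_\theta)=\theta$ now gives $h=0$. □

We prove Proposition 5 next, since it is used for Theorem 4.

**Proof of Proposition 5.** Let $\varphi$ be homogeneous of degree $k$. Write $X_t-\bar X^i_t=Y_t+E^i_t$, where
$$E^i_t=g^i_t-\bar Y^i_t,\qquad g^i_t=-\int_0^\infty\bar\kappa_i(s/L)\,dZ_{t+s},\qquad\bar\kappa_i(s)=\int_s^\infty\kappa_i.$$
For $i<j$, $\bar\kappa_j=1$ on the support of $\bar\kappa_i$ in $[0,\infty)$. Also $\int_0^\infty\bar\kappa_i=\int s\kappa_i(s)ds=0$. So $g^1_t,\dots,g^k_t$ are independent centered Gaussian vectors, independent of $\mathbf Y$. By multilinearity,
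$$\mathbb ES_T(\varphi)=\mathbb E\,\varphi^\circ(Y_t-\bar Y^1_t,\dots,Y_t-\bar Y^k_t).$$
Expand the right side. Every term other than $\varphi(Y_t)$ has a last factor $\bar Y^j_t$, which is centered and separated from the other factors by a time at least $L$. Proposition 1(iii) gives the bound on the bias.

Since $L^2\le N$, we have $E^i_t=O(L^{-1/2})$. Expand $\varphi^\circ(Y_t+E_t^1,\dots,Y_t+E_t^k)-\varphi(Y_t)$, and let $e_t$ be one of the terms. It is stationary and depends on the time interval $[t,t+2k_0L]$. We claim that
$$\int_0^\infty|\mathrm{Cov}(e_0,e_s)|\,ds\le C/L.\tag{23}$$
For $s\ge2k_0L$, Proposition 1(iii) bounds the covariance by $CL^{-1}e^{-\lambda(s-2k_0L)}$. It remains to treat $s\le2k_0L$.

If $e_t$ has at least two factors $E^i_t$, then $e_t=O(L^{-1})$ and (23) follows. Otherwise $e_t=f(Y_t)\cdot E^i_t$, where $f=\nabla\varphi/k$ is odd, so that $f(Y_0)$ is centered. Given $Z$, the variable $E^i_0e_s$ depends only on $\mathbf Y$ after time $\min(s,L)$. Applying Proposition 1(iii) conditionally on $Z$ gives
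$$|\mathbb E[e_0e_s]|\le CL^{-1}e^{-\lambda\min(s,L)},\qquad|\mathbb Ee_0|\le CL^{-1/2}e^{-\lambda L}.$$
This proves (23).

Hence $T^{-1/2}\int_0^{T'}(e_t-\mathbb Ee_t)dt\to0$ in $L^2$. Finally, as $T'/T\to1$, Proposition 1(iii) allows us to replace $T'$ by $T$ in the main term. □

**Proof of Theorem 4.** Put $\theta'=\theta+h/\sqrt T$. We first consider the larger experiment in which $(X,D,B^1,\dots,B^n)$ in (5) is observed. These data determine $G^{\theta,N}[R]$ and $G^{\theta',N}[R]$. Set $\delta_t=G_t^{\theta',N}[R]-G_t^{\theta,N}[R]$. By (A5) and the definition of $\mathcal B$, the likelihood ratio $\Lambda$ satisfies, under $\theta$,
$$\log\Lambda=\log\frac{\rho_{\theta',N}}{\rho_{\theta,N}}(X_0)-\int_0^T\delta_t\cdot d\mathcal B_t-\frac{1-\varepsilon}2\int_0^T|\delta_t|^2dt.\tag{24}$$
By Lemma 1(a), $\delta_t=O(T^{-1/2})$. Then (7) and Proposition 1(ii) give $H(\rho_{\theta,N}|\rho_{\theta',N})\le C/T$. So the first term of (24) is $o_P(1)$.

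By Lemma 1(b),
$$\sqrt T\big(\Gamma_t^{\theta',N}[R]-\Gamma_t^{\theta,N}[R]\big)=\sqrt T\big(\Gamma_t^{(\theta',0,\pi_n)}-\Gamma_t^{(\theta,0,\pi_n)}\big)+O(N^{-1}).$$
By Lemma 1(b) again, removing one index changes the main term on the right by $O(N^{-1})$. So (A2) puts it within $CN^{-1/2}$, in $L^2$, of its expectation
$$\sqrt T\,(\Phi_{\theta'}\star\rho_{\theta',n}-\Phi_\theta\star\rho_{\theta,n}).$$
By Proposition 4, this polynomial converges to $-\sum_ih_i\dot b_i$. All these variables are bounded in every $L^q$, so the convergence also holds in $L^4$. Evaluating at $R_t=Y_t/(1-\varepsilon)$ and using (4), we get
$$\sup_t\Big\|\sqrt T\,\delta_t+\sum_ih_i\dot b_i(Y_t)\Big\|_2\to0.$$
By Proposition 1(iii) and Lemma 2(i), $T^{-1}\int_0^T\dot b_i\cdot\dot b_j(Y_t)dt\to I_{ij}(\theta)$ in $L^2$. Therefore
$$\log\Lambda=h\cdot\Delta^0-\tfrac12h\cdot I(\theta)h+o_P(1),\qquad\Delta^0_i=T^{-1/2}\int_0^T\dot b_i(Y_t)\cdot d\mathcal B_t.$$
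The martingale central limit theorem gives $\Delta^0\to_{\mathcal L}\mathcal N(0,I(\theta))$.

We now show that $\Delta^0$ is asymptotically a function of $X$. The field $\dot b_i$ is the gradient of a polynomial. Itô's formula for this polynomial and (6) give
$$\Delta^0_i=T^{-1/2}\int_0^Te_t\,dt+o_P(1),\qquad e_t=-(1-\varepsilon)\big\{\tfrac12\operatorname{div}\dot b_i(Y_t)-G^{\theta,N}_t[R]\cdot\dot b_i(Y_t)\big\}.$$
The variable $e_t$ is a function of $\mathbf Y_t$, and it is centered by stationarity. By Lemma 2(ii), $\|e_t-\psi_{\theta,i}(Y_t)\|_2\to0$. Proposition 1(iii), applied to this difference, gives
$$\Delta^0=T^{-1/2}\int_0^T\{\psi_\theta(Y_t)-\rho_{\theta,N}(\psi_\theta)\}\,dt+o_P(1).\tag{25}$$
Take $L=\min(N,T)^{1/2}$ and $\Delta_T=\sqrt T\{S_T(\psi_\theta)-\mathbb ES_T(\psi_\theta)\}$. This is a function of $X$, and $\Delta_T-\Delta^0=o_P(1)$ by Proposition 5.

Set $\Lambda^*=\exp(h\cdot\Delta_T-\frac12h\cdot I(\theta)h)$, so that $\Lambda-\Lambda^*=o_P(1)$. The variables $\Lambda$ have mean 1 and converge in law to a variable with mean 1. They are thus uniformly integrable, and
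$$\lim_{A\to\infty}\limsup\,\mathbb E|\Lambda-\min(\Lambda^*,A)|=0.$$
By Jensen's inequality, the same holds with $\mathbb E[\Lambda|X]$ in place of $\Lambda$. This conditional expectation is the likelihood ratio of the observed path. As $\log\Lambda^*$ is tight, $\log\mathbb E[\Lambda|X]-\log\Lambda^*=o_P(1)$. □

**Proof of Theorem 5.** Proposition 5 applies with $L=\log^2T$, and the bias is $o(T^{-1/2})$. Hence $S_T-\rho_{\theta,N}=O_P(T^{-1/2})$ on $\mathcal P$. By Lemma 2(i) and the smoothness of $\Xi$,
$$\widetilde\theta-\theta=O_P(T^{-1/2}+N^{-1})=o_P(1/\log T).$$
So the ball in (12) lies in $\Theta$ with probability tending to 1, and $\psi_{\widetilde\theta}\to\psi_\theta$ in probability. By (25) and Proposition 5,
$$S_T(\psi_{\widetilde\theta})-\rho_{\theta,N}(\psi_{\widetilde\theta})=T^{-1/2}\Delta_T+o_P(T^{-1/2}).$$
By Lemma 2(i) and Theorem 3(iii), $\rho_{\vartheta,\widehat N}-\rho_{\vartheta,N}=o_P(T^{-1/2})$ on $\mathcal P$, uniformly in $\vartheta$. If $T=o(N^2)$, the same is true with $u_\vartheta$ in place of $\rho_{\vartheta,\widehat N}$. By Proposition 4, uniformly on the ball,
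$$S_T(\psi_{\widetilde\theta})-\rho_{\vartheta,\widehat N}(\psi_{\widetilde\theta})=T^{-1/2}\Delta_T-\{I(\theta)+o_P(1)\}(\vartheta-\theta)+o_P(T^{-1/2}).\tag{26}$$
The point $\theta+T^{-1/2}I(\theta)^{-1}\Delta_T$ belongs to the ball with probability tending to 1, and (26) is $o_P(T^{-1/2})$ there. So (26) is also $o_P(T^{-1/2})$ at the minimizer $\widehat\theta$. Since $I(\theta)$ is invertible, the expansion follows. Regularity follows from Theorem 4 and Le Cam's third lemma. □

## 7. Appendix

**(A1) Distances** (Tsybakov (2009), Section 2.4). We have $d_{TV}\le d_H$, $d_H^2\le\min(2,H)$ and $1-d_{TV}\ge\frac12e^{-H}$. For $f$ with values in a Hilbert space, the Cauchy-Schwarz inequality gives
$$\|\mu(f)-\mu'(f)\|^2\le2\,d_H^2(\mu,\mu')\,\{\mu(\|f\|^2)+\mu'(\|f\|^2)\}.$$

**(A2) Efron-Stein inequality** (Efron and Stein (1981); Boucheron *et al.* (2013), Theorem 3.1). Let $F$ be a square integrable function of independent variables $\omega_1,\dots,\omega_n$, and let $F_k$ be a function of all of them except $\omega_k$. Then $\mathbb E\|F-\mathbb EF\|^2\le\sum_k\mathbb E\|F-F_k\|^2$. The Hilbert-valued case follows coordinate by coordinate.

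**(A3) Mutual information.** $\mathcal I(\omega;\mathcal G)$ is the expected relative entropy of $\mathcal L(\omega|\mathcal G)$ with respect to $\mathcal L(\omega)$. By the chain rule, it is at most the entropy of the joint law with respect to any product probability. For independent $\omega_i$, the chain rule also gives $\sum_i\mathcal I(\omega_i;\mathcal G)\le\mathcal I((\omega_i)_i;\mathcal G)$.

**(A4) Entropy of a drift** (Föllmer (1985), Lehec (2013), together with the innovation theorem). Let $\mathcal G_t\subset\mathcal F_t$ be filtrations, $\mathbf B$ an $\mathcal F$-Brownian motion and $\eta$ a $\mathcal G_0$-measurable variable. Let $\delta$ be $\mathcal F$-progressive and square integrable, and suppose that $\widetilde{\mathbf B}=\mathbf B+\int_0^\cdot\delta_tdt$ is $\mathcal G$-adapted. If $\mathbb W$ denotes Wiener measure on $[0,T]$, then for every probability $\mu$,
$$H\big(\mathcal L(\eta,\widetilde{\mathbf B})\,|\,\mu\otimes\mathbb W\big)\le H(\mathcal L(\eta)|\mu)+\frac12\int_0^T\mathbb E\big|\mathbb E[\delta_t|\mathcal G_t]\big|^2dt.$$

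**(A5) Girsanov's formula** (Liptser and Shiryaev (2001), Chapter 7). Consider two non-explosive equations with the same initial law, the same constant diffusion matrix $\sigma$, and locally Lipschitz drifts $b$ and $b+\sigma\delta$, with $\delta$ continuous. The laws on $[0,T]$ of the solutions, taken jointly with the path $\mathbf B$ that drives them as solutions of the first equation, are equivalent. The density of the second with respect to the first is $\exp(M-\frac12\langle M\rangle)$, where $M=\int_0^T\delta\cdot d\mathbf B$. For two equivalent initial laws, it is multiplied by their likelihood ratio.

## References

[1] Arnese, M. and Lacker, D. (2026). Sharp propagation of chaos for mean field Langevin dynamics, control, and games. *Preprint arXiv:2603.10988*.

[2] Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

[3] Benachour, S., Roynette, B., Talay, D. and Vallois, P. (1998). Nonlinear self-stabilizing processes I. Existence, invariant probability, propagation of chaos. *Stoch. Proc. Appl.* **75**, 173-201.

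[4] Bertini, L., Giacomin, G. and Poquet, C. (2014). Synchronization and random long time dynamics for mean-field plane rotators. *Probab. Theory Relat. Fields* **160**, 593-653.

[5] Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

[6] Cattiaux, P., Guillin, A. and Malrieu, F. (2008). Probabilistic approach for granular media equations in the non-uniformly convex case. *Probab. Theory Relat. Fields* **140**, 19-40.

[7] De Lellis, P. and Porfiri, M. (2022). Inferring the size of a collective of self-propelled Vicsek particles from the random motion of a single unit. *Communications Physics* **5**, 86.

[8] Della Maestra, L. and Hoffmann, M. (2023). The LAN property for McKean-Vlasov models in a mean-field regime. *Stoch. Proc. Appl.* **155**, 109-146.

[9] Efron, B. and Stein, C. (1981). The jackknife estimate of variance. *Ann. Statist.* **9**, 586-596.

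[10] Föllmer, H. (1985). An entropy approach to the time reversal of diffusion processes. *Lecture Notes in Control and Information Sciences* **69**, 156-163.

[11] Genon-Catalot, V. and Larédo, C. (2022). Inference for ergodic McKean-Vlasov stochastic differential equations with polynomial interactions. *Preprint hal-03866218v1*.

[12] Gloter, A. and Jacod, J. (2001). Diffusions with measurement errors. I. Local asymptotic normality. *ESAIM Probab. Stat.* **5**, 225-242.

[13] Jacod, J., Li, Y., Mykland, P.A., Podolskij, M. and Vetter, M. (2009). Microstructure noise in the continuous case: the pre-averaging approach. *Stoch. Proc. Appl.* **119**, 2249-2276.

[14] Kasonga, R.A. (1990). Maximum likelihood theory for large interacting systems. *SIAM J. Appl. Math.* **50**, 865-875.

[15] Lacker, D. (2023). Hierarchies, entropy, and quantitative propagation of chaos for mean field diffusions. *Probab. Math. Phys.* **4**, 377-432.

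[16] Lacker, D. and Le Flem, L. (2023). Sharp uniform-in-time propagation of chaos. *Probab. Theory Relat. Fields* **187**, 443-480.

[17] Lehec, J. (2013). Representation formula for the entropy and functional inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* **49**, 885-899.

[18] Liptser, R.S. and Shiryaev, A.N. (2001). *Statistics of Random Processes I*, second edition. Springer.

[19] Malrieu, F. (2003). Convergence to equilibrium for granular media equations and their Euler schemes. *Ann. Appl. Probab.* **13**, 540-560.

[20] Pavliotis, G.A. and Zanoni, A. (2022). Eigenfunction martingale estimators for interacting particle systems and their mean field limit. *SIAM J. Appl. Dyn. Syst.* **21**, 2338-2370.

[21] Pavliotis, G.A. and Zanoni, A. (2024). A method of moments estimator for interacting particle systems and their mean field limit. *SIAM/ASA J. Uncertain. Quantif.* **12**, 262-288.

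[22] Sharrock, L., Kantas, N. and Pavliotis, G.A. (2026). Recursive maximum likelihood estimation for interacting particle systems using virtual particles. *Preprint arXiv:2605.00786*.

[23] Tsybakov, A.B. (2009). *Introduction to Nonparametric Estimation*. Springer.

[24] van der Vaart, A.W. (1998). *Asymptotic Statistics*. Cambridge University Press.
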